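# Where Do the Gradients of $k$-Winners-Take-All Networks Point?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-Winners-Take-All ($k$-WTA) activation was proposed to make a network's gradient useless to an attacker while leaving it useful for training. We ask what this gradient measures. For wide networks of any depth trained in the kernel regime, the backpropagated input gradient converges uniformly. Along the sphere, its limit is the gradient of an explicit *shadow function*, which differs from the function the network has learned. The shadow rescales each spherical-harmonic degree by its own factor. For every depth and every sparsity ratio below $1/2$, the high-dimensional limit of this factor is negative on a set of degrees of density exactly $1/2$.

On a parity task of such a degree, FGSM, PGD and momentum attacks provably fail, whatever their step sizes and iteration counts, while PGD run backward succeeds. The reversal also affects training. With one hidden layer and random output weights, in high dimension the expected loss of SGD grows exponentially for every target and every learning rate.

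## 1 Introduction

Gradient-based attacks assume that the gradient of a network predicts how its output will move. Xiao, Zhong and Zheng (2020) proposed to break this assumption with the $k$-WTA activation, which keeps the $k$ largest entries of a layer and zeroes the rest. The resulting network is piecewise linear, with densely spaced jumps between the pieces. They argued that these jumps blind the attacker and are harmless to training.

Backpropagation nevertheless returns a vector at every input, namely the slope of the current linear piece. This raises a question: *when the pieces become infinitely fine, where does that vector point?* One might expect it either to dissolve into noise or to recover the slope of the smooth limiting network. We show that neither happens.

**Technical contribution I).** We identify the limit at every depth. A wide trained network converges to a function $\bar f$, while the tangential part of its gradient converges to the gradient of a second function $F$. The two functions combine the training points with the same coefficients but with different kernels (Theorem 1).

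**Technical contribution II).** We determine when $F$ and $\bar f$ disagree in sign. Let $t$ be the Gaussian quantile at which a neuron becomes a winner. Apart from a set of density zero, degree $n$ is reversed precisely when $(-1)^n\sin(2t\sqrt n)<0$. This rule does not depend on the depth (Theorem 2). For one hidden layer and the sparsity ratio $0.1$ used by Xiao et al., degree $4$ is reversed in every dimension $m\ge110$.

**Summary of results.** Reversal affects both the trainer and the attacker. For one hidden layer, each reversed degree is an unstable mode of hidden-layer training (Theorem 3). At any depth, it yields trained classifiers whose accuracy under PGD is $1-O(1/m)$, although their true robust accuracy at the same radius is $O(1/m)$ (Theorem 4).

### 1.1 Related Work: Gradients Across Discontinuities

Athalye et al. (2018) showed that defenses which obscure gradients can often be circumvented. Tramèr et al. (2020) broke $k$-WTA experimentally and observed that its gradient sees only the current piece. That observation is our starting point. It leaves open whether the error averages out and, if it does not, which direction it takes. The bias of pathwise gradients at discontinuities is also known in differentiable simulation (Suh et al., 2022).

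The closest theory concerns weight gradients. Yin et al. (2019) showed that a poorly chosen straight-through estimator is unstable. Eilers et al. (2024) introduced a tangent kernel that pairs a distributional derivative with a surrogate derivative, and our one-layer function $G$ has this form. Eamaz (2026) derived a training kernel for low-bit networks by counting threshold crossings, and exhibited a dataset on which the loss grows. Our Lemma 7 uses the same counting idea, with a threshold that moves as neurons compete. Our main subject is instead the input gradient of trained networks. To our knowledge, the shadow function, its sign pattern and the resulting behavior of attacks are new.

We also use the Hermite expansion of network kernels (Daniely et al., 2016) and their interpretation as generating functions of branching processes (Liang and Tran-Bach, 2022).

## 2 Wide $k$-Winners-Take-All Networks

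### 2.1 The Network and Its Gradient

Fix an input dimension $m\ge4$, a number $L\ge1$ of hidden layers, and a sparsity ratio $\gamma\in(0,1/2]$. Each hidden layer has width $l$. The activation $\phi_k$ keeps the $k=\lfloor\gamma l\rfloor$ largest entries, with ties broken by index. For $u\sim N(0,1)$, define $t\ge0$ by $\Pr[u>t]=\gamma$, and put
$$\omega=\frac{e^{-t^2/2}}{\sqrt{2\pi}},\qquad \psi(u)=u\,\mathbf 1(u>t),\qquad q=\mathbb E\psi(u)^2=\gamma+t\omega .$$
The network is
$$z_0(x)=x,\qquad z_h(x)=\frac{\phi_k(W_hz_{h-1}(x))}{\sqrt{ql}},\qquad f(x)=\langle a,z_L(x)\rangle .$$
The matrices $W_h$ are initialized with independent $N(0,1)$ entries.

Let $D_h(x)$ be the diagonal $0/1$ matrix that marks the winners of layer $h$. Backpropagation computes
$$J_0=I,\qquad J_h(x)=\frac{D_h(x)W_hJ_{h-1}(x)}{\sqrt{ql}},\qquad g(x)=J_L(x)^\top a .$$
Inside each linear region, $g=\nabla f$. Everywhere, $z_h(x)=J_h(x)x$ and $f(x)=\langle g(x),x\rangle$. Since $g(cx)=g(x)$ for $c>0$, it suffices to work on the unit sphere $\mathbb S\subset\mathbb R^m$.

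### 2.2 Training

Draw $N$ inputs independently from a distribution $\mu$ on $\mathbb S$ and label them by a continuous function $y$. Starting from $a=0$, run $T$ steps of full-batch backpropagation on the loss $\frac1{2N}\sum_i(f(x_i)-y(x_i))^2$. The output weights have learning rate $\eta\in(0,1]$. The hidden layers may have any learning rate $\eta'=o(l)$, for instance $\eta'=\eta$.

We write $f_s$ and $g_s$ for the network and its gradient after $s$ steps. The *wide limit* sends $l,N\to\infty$ at any relative speed, with $m,L,\gamma,\eta,T$ fixed. "With high probability" means with probability tending to $1$.

## 3 Understanding the $k$-WTA Gradient

**Two kernels.** For standard Gaussians $u,u'$ with correlation $\rho\in(-1,1)$, define
$$\Sigma(\rho)=\frac{\mathbb E[\psi(u)\psi(u')]}{q},\qquad G(\rho)=\frac{\Pr[u>t,\,u'>t]+t\omega\Pr[u>t\mid u'=t]}{q}.$$
Both extend continuously to $[-1,1]$. Let $\Sigma_h$ be the $h$-fold composition of $\Sigma$, with $\Sigma_0(\rho)=\rho$, and set
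$$B(\rho)=\prod_{h=0}^{L-1}G(\Sigma_h(\rho)),\qquad S(\rho)=\int_0^\rho B(s)\,ds .$$
For a function $\Psi$ on $[-1,1]$, write $(\mathsf K_\Psi c)(x)=\int\Psi(\langle x,x'\rangle)\,c(x')\,d\mu(x')$.

**The shadow function.** Let $c_0=0$ and $c_{s+1}=c_s+\eta(y-\mathsf K_{\Sigma_L}c_s)$. This is gradient descent with the kernel $\Sigma_L$. The *learned function* and its *shadow* are
$$\bar f=\mathsf K_{\Sigma_L}c_T,\qquad F=\mathsf K_Sc_T .$$

**Theorem 1 (The gradient follows the shadow).** *In the wide limit, uniformly over $x\in\mathbb S$ and in probability,*
$$f_T(x)\to\bar f(x),\qquad g_T(x)\to\bar f(x)\,x+\nabla_{\mathbb S}F(x),$$
*where $\nabla_{\mathbb S}$ is the gradient along the sphere.*

At $\gamma=1/2$ we have $t=0$, so $G=\Sigma'$ and $B=\Sigma_L'$, and the limiting gradient is correct. For smaller $\gamma$, the discrepancy is deterministic. Averaging gradients over independently trained networks or over small neighborhoods therefore does not remove it. Finite differences of $f_T$ at a fixed scale do converge to those of $\bar f$.

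**Frequency response.** From now on, $\gamma<1/2$ and $\mu$ is uniform. By the Funk–Hecke formula, $\mathsf K_\Psi$ acts on spherical harmonics of degree $n$ as a scalar $\lambda_{n,m}(\Psi)$. The degree-$n$ component of $F$ is therefore that of $\bar f$ multiplied by
$$M_{n,m}=\frac{\lambda_{n,m}(S)}{\lambda_{n,m}(\Sigma_L)} .$$
The denominator is positive by Lemma 6. Write $\Psi[n]$ for the $n$-th Taylor coefficient of $\Psi$ at $0$. We call a degree $n\ge1$ *reversed* if $S[n]<0$.

**Theorem 2 (Half of the degrees are reversed).** *Let $\gamma<1/2$ and $L\ge1$.*

1. *If $n$ is reversed, then $\limsup_{m\to\infty}M_{n,m}<0$.*
2. *Outside a set of natural density zero, $n$ is reversed if and only if $(-1)^n\sin(2t\sqrt n)<0$. The reversed degrees have density $1/2$.*

**Example 1.** Let $L=1$, and let $\mathrm{He}_n$ be the probabilists' Hermite polynomials. The limit $M_n=\lim_mM_{n,m}$ equals $\gamma/q$ for $n=1$. For $n\ge2$,
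$$M_n=\frac{\mathrm{He}_{n-2}(t)}{\mathrm{He}_{n-2}(t)+t\,\mathrm{He}_{n-1}(t)}$$
whenever the denominator is nonzero. At $\gamma=0.1$ the first values are as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $M_n$ | 0.308 | 0.378 | 0.609 | **−0.405** | 0.246 |

At this sparsity ratio, $M_{4,m}<0$ for every $m\ge110$.

**Is the trainer spared?** The zero output weights of Section 2.2 make the hidden-layer updates negligible. To see the effect of these updates, take $L=1$ and initialize $a$ with independent random signs. Run backpropagation SGD on the loss $\frac12(f(x)-y(x))^2$, with one fresh uniform sample per step. Use learning rate $\eta$ for $W_1$ and $\kappa\eta$ for $a$, where $\kappa\ge0$. Put
$$\Theta(\rho)=\rho\,G(\rho)+\kappa\,\Sigma(\rho).$$

**Theorem 3 (Reversal destabilizes training).** *In this setting, suppose that $\lambda=\lambda_{n,m}(\Theta)<0$. For every bounded measurable target $y$, every $\eta>0$ and every $T$,*
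$$\liminf_{l\to\infty}\ \mathbb E\|f_T-y\|_{L^2(\mu)}^2\ \ge\ \lambda_{n,m}(\Sigma)\,(1+\eta|\lambda|)^{2T}.$$
*For every $\gamma<1/2$ and $\kappa\ge0$, some degree $n$ satisfies the hypothesis for all sufficiently large $m$. When $\kappa=0$, every reversed degree does.*

The link with the attacker is the identity $\rho G(\rho)=\rho S'(\rho)$ for $L=1$. It shows that the hidden-layer kernel and the shadow kernel have Taylor coefficients of the same signs.

## 4 Robustness under White-box Attacks

We return to arbitrary depth and the training of Section 2.2. Fix $2\le n\le m$ with $M:=M_{n,m}<0$. Train for $T\ge1$ steps on the target $Y(x)=x_1x_2\cdots x_n$, and classify by $\operatorname{sign}f_T$. Define the cone
$$\mathcal C=\{x\ne0:\ |x_i|\le r\|x\|_2\text{ for }i\le n\},\qquad r^2=\frac{|M|}{2(1+n|M|)} .$$

Fix a test point $x^\star$ with label $y^\star=\operatorname{sign}Y(x^\star)\ne0$. Let $\mathcal B\subset\mathcal C$ be a closed $\ell_2$ or $\ell_\infty$ ball centered at $x^\star$. An *adversarial example* is a point of $\mathcal B$ whose predicted class is not $y^\star$. A *gradient attack* is an iteration
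$$x^{j+1}=\Pi_{\mathcal B}(x^j+\alpha_jd^j),\qquad \alpha_j\ge0 .$$
Here $\Pi_{\mathcal B}$ is Euclidean projection. The direction $d^j$ is a nonnegative combination of $-y^\star g_T(x^0),\dots,-y^\star g_T(x^j)$, or the entrywise sign of such a combination. This class includes FGSM, PGD and their momentum versions.

**Theorem 4 (Attacks run the wrong way).** *Fix $x^0\in\mathcal B$ whose first $n$ coordinates have the same signs as those of $x^\star$. Each of the following holds with high probability in the wide limit.*

1. *No gradient attack started at $x^0$ ever visits an adversarial example.*
2. *Let $\mathcal B$ be an $\ell_\infty$ ball of radius $\epsilon$, and let $d_1<d_2$ be the two smallest of $|x_1^\star|,\dots,|x_n^\star|$. Fix $\alpha>0$ with $d_1+\alpha<\min(d_2,\epsilon)$ and $d_1/\alpha\notin\mathbb Z$. Then the backward iteration*
$$x^{j+1}=\Pi_{\mathcal B}\big(x^j+\alpha\operatorname{sign}(y^\star g_T(x^j))\big),$$
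*started at $x^\star$, reaches an adversarial example at step $\lceil d_1/\alpha\rceil$.*

For a reversed degree, Theorem 2 gives $r\ge r_0>0$ for all large $m$. The $\ell_2$ ball of radius $r_0/3$ around $x^\star\in\mathbb S$ lies in $\mathcal C$ whenever $|x_i^\star|\le r_0/3$ for $i\le n$. For uniform $x^\star$, this has probability $1-O(1/m)$. On the other hand, negating $x_1^\star$ changes the prediction, and this perturbation has mean square $4/m$.

Thus, in the wide limit and at radius $r_0/3$, gradient attacks started at the test point report accuracy $1-O(1/m)$. The true robust accuracy is $O(1/m)$.

## 5 Conclusion

The gradient of a wide $k$-WTA network consistently describes a function other than the one the network computes. On half of the harmonic degrees the two have opposite signs in high dimension. This defeats gradient attacks without removing adversarial examples, and it can also destabilize training.

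These results concern fully connected networks in the kernel regime. The dimension needed to reverse a degree depends on that degree, and we do not bound the first reversed degree for deep networks. Theorem 3 is limited to one hidden layer. Its growth rate is of order $\eta m^{-n}$, which is slow enough to be compatible with the successful training reported by Xiao et al.

---

# Supplementary Document

## A Theoretical Proofs

**Notation.** Matrix norms are operator norms unless marked $F$. Constants $C$ do not depend on $l$ or $N$. With high probability, all initial matrices satisfy $\|W_h\|\le3\sqrt l$. On this event, $\|J_h(x)\|_F\le C$ for all $x$ and all weights within distance $\sqrt l$ of the initial ones.

### A.1 The Limit of the Gradient

For $x,x'\in\mathbb S$ with $\rho=\langle x,x'\rangle$, put
$$\Gamma(x,x')=\Sigma_L(\rho)\,x+B(\rho)\,(x'-\rho x).$$
The second term is the spherical gradient of $x\mapsto S(\langle x,x'\rangle)$.

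**Lemma 1 (Two fixed inputs).** *At initialization, $J_L(x)^\top z_L(x')\to\Gamma(x,x')$ in probability.*

*Proof.* Fix a unit vector $v\perp x$. Write $z=z_h(x)$, $z'=z_h(x')$ and $\dot z=J_h(x)v$. We show by induction on $h$ that
$$\|z\|^2,\|z'\|^2\to1,\quad\langle z,z'\rangle\to\rho_h,\quad\|\dot z\|^2\to(\gamma/q)^h,\quad\langle\dot z,z\rangle\to0,\quad\langle\dot z,z'\rangle\to b_h,$$
where $\rho_h=\Sigma_h(\rho)$, $b_0=\langle v,x'\rangle$ and $b_{h+1}=G(\rho_h)b_h$. The case $h=0$ is immediate.

Given the earlier layers, the rows of $W_{h+1}[z,z',\dot z]$ are independent centered Gaussians, with covariance equal to the Gram matrix of $z,z',\dot z$. Their empirical law therefore converges to that of a Gaussian triple $(u,u',\dot u)$ with the limiting covariance, and their empirical fourth moments stay bounded. The $k$-th largest entries of the first two columns tend to $t$. Replacing each winner set by the set of entries above $t$ thus changes $o(l)$ rows, which is negligible by Cauchy–Schwarz.

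Hence the next Gram matrix converges to the second-moment matrix of
$$q^{-1/2}\big(\psi(u),\ \psi(u'),\ \mathbf 1(u>t)\,\dot u\big).$$
Since $\dot u$ is independent of $u$, this gives every claimed limit except the last.

If $|\rho_h|=1$, then $\dot u$ is independent of $(u,u')$, so both $b_h$ and the new limit vanish. Otherwise write $u'=\rho_hu+\sigma\xi$, where $\sigma=\sqrt{1-\rho_h^2}$ and $\xi$ is a standard Gaussian independent of $u$. Then $\mathbb E[\dot u\mid u,\xi]=b_h\xi/\sigma$. Gaussian integration by parts, including the jump of size $t$ in $\psi$, gives
$$\sigma^{-1}\mathbb E[\xi\psi(u')\mid u]=\Pr[u'>t\mid u]+t\,p(t\mid u),$$
where $p(\cdot\mid u)$ is the conditional density of $u'$. Multiplying by $b_h\mathbf 1(u>t)/q$ and averaging gives $G(\rho_h)b_h$.

At $h=L$, the limits $\rho_L$ and $b_L$ are the components of $\Gamma(x,x')$ along $x$ and $v$. ∎

**Lemma 2 (Stability despite the jumps).** *For every $\varepsilon>0$ and $h\le L$, there is $\delta\in(0,1)$ with the following property. For each fixed $x\in\mathbb S$, with high probability,*
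$$\|\tilde J_h(\tilde x)-J_h(x)\|_F\le\varepsilon$$
*for all $\tilde x\in\mathbb S$ with $\|\tilde x-x\|\le\delta$ and all weights with $\max_i\|\tilde W_i-W_i\|\le\delta\sqrt l$. Here $\tilde J_h$ is computed with the weights $\tilde W$.*

*Proof.* We induct on $h$, the case $h=0$ being trivial. Put
$$U=W_hJ_{h-1}(x),\qquad\tilde U=\tilde W_h\tilde J_{h-1}(\tilde x),\qquad u=Ux,\qquad\tilde u=\tilde U\tilde x .$$
Fix $\beta>0$. For small $\delta$, the induction hypothesis bounds both $\|\tilde U-U\|_F$ and $\|\tilde u-u\|$ by $\beta^{3/2}\sqrt l$. So at most $\beta l$ coordinates of $u$ move by more than $\beta$.

The entries of $u$ are conditionally independent Gaussians with variance tending to $1$. By the Glivenko–Cantelli theorem, with high probability every interval of length $2\beta$ contains at most $\beta l$ of them.

Let $\tau$ be the $k$-th largest entry of $u$. Match the lost winners with the new winners. A matched pair $(i,j)$ satisfies $u_i\ge\tau\ge u_j$ and $\tilde u_i\le\tilde u_j$. Either one of its coordinates moved by more than $\beta$, or $u_i\in[\tau,\tau+2\beta]$. There are thus at most $2\beta l$ pairs, and $\tilde D_h-D_h$ has at most $4\beta l$ nonzero entries.

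The rows $U_j$ are conditionally independent Gaussians with bounded covariance, so $\sum_j\|U_j\|^4\le Cl$ with high probability. Cauchy–Schwarz gives $\|(\tilde D_h-D_h)U\|_F^2\le C\beta^{1/2}l$. Therefore
$$\|\tilde J_h(\tilde x)-J_h(x)\|_F\le C(\beta^{3/2}+\beta^{1/4}),$$
with $C$ independent of $\beta$. Take $\beta$ small. ∎

**Lemma 3 (Uniform convergence).** *Let $\delta_l\to0$. In probability,*
$$\sup\|\tilde J_L(x)^\top\hat z_L(x')-\Gamma(x,x')\|\to0 .$$
*The supremum is over $x,x'\in\mathbb S$ and any two weight settings $\tilde W,\hat W$ within $\delta_l\sqrt l$ of initialization.*

*Proof.* Given $\varepsilon$, choose $\delta\le\varepsilon$ as in Lemma 2, and take a finite $\delta$-net of $\mathbb S$. Apply Lemma 2 at each net point and Lemma 1 at each pair of net points. The Jacobians are bounded, $\hat z_L(x')=\hat J_L(x')x'$, and $\Gamma$ is uniformly continuous. So with high probability the supremum is at most a quantity that tends to $0$ with $\varepsilon$. ∎

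**Proof of Theorem 1.** While the hidden weights stay within $\sqrt l$ of initialization, the update of $a$ gives $\|a^{(s+1)}\|\le C(1+\|a^{(s)}\|)$. The backpropagated derivative of $f(x)$ with respect to $W_h$ has the form $(ql)^{-1/2}D_h\,b\,z_{h-1}^\top$, where $\|b\|\le C\|a\|$. By induction over the $T$ steps, $a$ stays bounded and each hidden matrix moves by $O(\eta'/\sqrt l)=o(\sqrt l)$. Lemma 3 therefore applies to the weights at any two steps.

Summing the updates of $a$ gives
$$g_s(x)=\frac\eta N\sum_{s'<s}\sum_{i=1}^N(y-f_{s'})(x_i)\;J_L^{(s)}(x)^\top z_L^{(s')}(x_i).$$
Suppose that $f_{s'}\to\mathsf K_{\Sigma_L}c_{s'}$ uniformly for all $s'<s$. Apply Lemma 3, and then the uniform law of large numbers for a continuous function on $\mathbb S\times\mathbb S$. This gives
$$g_s(x)\to\int\Gamma(x,x')c_s(x')\,d\mu(x')=(\mathsf K_{\Sigma_L}c_s)(x)\,x+\nabla_{\mathbb S}(\mathsf K_Sc_s)(x)$$
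uniformly in $x$. Taking the inner product with $x$ gives the limit of $f_s$ and closes the induction. ∎

### A.2 The Reversed Degrees

Let $\chi_n=\mathrm{He}_n(t)/\sqrt{n!}$. We use three classical facts for fixed $t>0$.

- There is $c_t>0$ such that $\chi_n=c_t\,n^{-1/4}\big(\cos(t\sqrt n-n\pi/2)+o(1)\big)$ (Szegő, 1975, §8.22).
- For all $n$, $|\chi_n|\le e^{t^2/4}$ (Indritz, 1961).
- For any $c>0$, the sequence $c\sqrt n$ is equidistributed modulo $2\pi$, both along even $n$ and along odd $n$ (Fejér's theorem; see Kuipers and Niederreiter, 1974, Chapter 1).

**Lemma 4 (One layer).** *The function $\Sigma$ is a probability generating function with $\Sigma[0],\Sigma[1]>0$ and $\Sigma[n]=O(n^{-3/2})$. It has infinitely many positive coefficients of each parity. Moreover, for some $c>0$,*
$$G[n]=\frac cn\Big((-1)^{n+1}\sin(2t\sqrt n)+o(1)\Big),\qquad G[n]+G[n+1]=O(n^{-3/2}).\tag{1}$$

*Proof.* In the orthonormal Hermite basis, $\mathbf 1(u>t)$ has coefficients $\alpha_0=\gamma$ and $\alpha_n=\omega\chi_{n-1}/\sqrt n$ for $n\ge1$. Put $\beta_n=\alpha_n+t\omega\chi_n$. Integration by parts shows that $\psi$ has coefficient $\omega$ in degree $0$ and $\beta_n/\sqrt{n+1}$ in degree $n+1$. By Mehler's formula, the two probabilities in $G$ are $\sum\alpha_n^2\rho^n$ and $\sum\alpha_n\chi_n\rho^n$, and so
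$$q\Sigma(\rho)=\omega^2+\sum_{n\ge0}\frac{\beta_n^2}{n+1}\rho^{n+1},\qquad qG(\rho)=\sum_{n\ge0}\alpha_n\beta_n\rho^n\qquad(|\rho|<1).\tag{2}$$
We have $\Sigma(1)=1$, $\beta_0=q$ and $\beta_n=t\omega\chi_n+O(n^{-3/4})$. The claims about $\Sigma$ now follow from the first and third facts.

For $n\ge1$,
$$G[n]=\frac{\omega^2}q\left(\frac{\chi_{n-1}^2}n+\frac{t\chi_{n-1}\chi_n}{\sqrt n}\right).\tag{3}$$
The first summand is $O(n^{-3/2})$. The first fact gives
$$\chi_{n-1}\chi_n=\tfrac12c_t^2n^{-1/2}\big((-1)^{n+1}\sin(2t\sqrt n)+o(1)\big),$$
which proves the first part of (1). The recurrence $\sqrt{n+1}\,\chi_{n+1}=t\chi_n-\sqrt n\,\chi_{n-1}$ gives
$$\frac{\chi_{n-1}}{\sqrt n}+\frac{\chi_{n+1}}{\sqrt{n+1}}=\frac{t\chi_n+\chi_{n-1}/\sqrt n}{n+1}=O(n^{-5/4}).$$
Multiplying by $t\chi_n$ and using (3) proves the second part. ∎

**Lemma 5 (The remaining layers).** *Let $H=\prod_{h=1}^{L-1}G\circ\Sigma_h$, so that $B=GH$. Then $H(-1)>0$, and $\sum_j|H[j]|(1+j)^\varepsilon<\infty$ for some $\varepsilon>0$.*

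*Proof.* The function $\Sigma$ maps $[-1,1]$ into $[0,1]$, where $G$ is positive. Hence $H(-1)>0$.

Let $\mathcal W$ be the set of power series for which $\|\Psi\|_\varepsilon:=\sum_j|\Psi[j]|(1+j)^\varepsilon$ is finite for some $\varepsilon\in(0,1]$. This set is closed under products.

Suppose that $P$ is the generating function of a random variable $Z$ with $\mathbb EZ^\varepsilon<\infty$. Let $Z_1,Z_2,\dots$ be independent copies of $Z$. For $\varepsilon'\in(0,1]$, Jensen's inequality and subadditivity give
$$\|P^j\|_{\varepsilon\varepsilon'}=\mathbb E(1+Z_1+\dots+Z_j)^{\varepsilon\varepsilon'}\le(1+j\,\mathbb EZ^\varepsilon)^{\varepsilon'}.$$
Thus $\Psi\circ P\in\mathcal W$ for every $\Psi\in\mathcal W$.

By Lemma 4, both $\Sigma$ and $\tilde G(\rho)=(1+\rho)G(\rho)$ lie in $\mathcal W$. Therefore $\Sigma_h$ and $\tilde G\circ\Sigma_h$ do too. For $h\ge1$, write $\Sigma_h=p+(1-p)Q$, where $p=\Sigma_h(0)\in(0,1)$ and $Q\in\mathcal W$ is a probability generating function. The series $1/(1+p+(1-p)z)$ has geometrically decaying coefficients. Composing it with $Q$ shows that $1/(1+\Sigma_h)\in\mathcal W$. Hence $G\circ\Sigma_h=(\tilde G\circ\Sigma_h)/(1+\Sigma_h)$ lies in $\mathcal W$, and so does $H$. ∎

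In particular, $B$, $S$, $\Sigma_L$ and $\Theta$ all have bounded Taylor coefficients.

**Lemma 6 (From coefficients to eigenvalues).** *Let $\Psi$ be one of these four functions, and let $\zeta$ have density proportional to $(1-\zeta^2)^{n+(m-3)/2}$ on $[-1,1]$. Then*
$$\lambda_{n,m}(\Psi)=\frac{\mathbb E\Psi^{(n)}(\zeta)}{m(m+2)\cdots(m+2n-2)},$$
*and the numerator tends to $n!\,\Psi[n]$ as $m\to\infty$. Moreover, $0<\lambda_{n,m}(\Sigma_L)\le1$.*

*Proof.* For monomials, the identity is the Funk–Hecke formula combined with Rodrigues' formula (Atkinson and Han, 2012, Chapter 2). The series for $\Psi$ and $\Psi^{(n)}$ are dominated by $C(1-|\zeta|)^{-1}$ and $C(1-|\zeta|)^{-n-1}$. For $m\ge4$, these bounds are integrable against the respective weights, so we may sum term by term. As $m\to\infty$, the weights concentrate at $0$. The function $(1-\zeta^2)^{n+1}\Psi^{(n)}(\zeta)$ is bounded and continuous at $0$, which gives the limit.

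The coefficients of $\Sigma_L$ are nonnegative and satisfy $\Sigma_L[j]\ge\Sigma[1]^{L-1}\Sigma[j]$. By Lemma 4, one of them is positive for some $j\ge n$ with $j\equiv n\pmod2$. Hence $\mathbb E\Sigma_L^{(n)}(\zeta)>0$. The upper bound follows from $|\Sigma_L|\le1$. ∎

**Proof of Theorem 2.** By Lemma 6, $M_{n,m}=\mathbb ES^{(n)}(\zeta)/\mathbb E\Sigma_L^{(n)}(\zeta)$. For reversed $n$, the numerator has a negative limit, while the denominator is positive and bounded. This proves part 1.

For part 2, we compare $B[n]$ with $H(-1)G[n]$ on dyadic blocks. Put $G[i]=0$ for $i<0$. Since $H(-1)=\sum_j(-1)^jH[j]$,
$$\sum_{\nu\le n<2\nu}\big|B[n]-H(-1)G[n]\big|\le\sum_j|H[j]|\,\Delta_\nu(j),\tag{4}$$
where
$$\Delta_\nu(j)=\sum_{\nu\le n<2\nu}\big|G[n-j]-(-1)^jG[n]\big| .$$
For fixed $j$, telescoping the second estimate in (1) shows that $\Delta_\nu(j)\to0$ as $\nu\to\infty$.

We also have $|G[i]|\le C/(1+i)$ for $i\ge0$. This gives $\Delta_\nu(j)\le C$ when $j\le\nu/2$, and $\Delta_\nu(j)\le C\log(2+\nu)$ for all $j$. Together these yield $\Delta_\nu(j)\le C\log(2+j)$ uniformly in $\nu$. By Lemma 5 and dominated convergence, the right side of (4) tends to $0$.

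Fix $\varepsilon>0$. By Markov's inequality, the proportion of $n\in[\nu,2\nu)$ with $n|B[n]-H(-1)G[n]|>\varepsilon$ tends to $0$. These integers therefore have density zero. By equidistribution, the integers with $|\sin(2t\sqrt n)|\le\varepsilon$ have density $O(\varepsilon)$.

Now use (1) and $H(-1)>0$. Since both statements hold for every $\varepsilon$, the coefficient $S[n]=B[n-1]/n$ has the sign of $(-1)^n\sin(2t\sqrt n)$ outside a set of density zero. Equidistribution along each parity shows that this sign is negative on a set of density $1/2$. ∎

**Proof of Example 1.** Lemma 6 and (2) give $M_n=\alpha_{n-1}/\beta_{n-1}$, which is the stated formula. At $\gamma=0.1$ we have $t=1.28155\ldots$, and
$$\frac q{\omega^2}G[3]=\frac{(t^2-1)(t^4-2t^2-1)}6<-0.169 .$$
For $j\ge5$, equation (3) and the second classical fact give
$$\frac q{\omega^2}|G[j]|\le e^{t^2/2}\Big(\frac15+\frac t{\sqrt5}\Big)<1.76 .$$
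Take $n=4$ in Lemma 6, so that $S^{(4)}=G'''$. The odd moments of $\zeta$ vanish, and a beta integral gives
$$\sum_{i\ge0}\binom{i+3}3\mathbb E\zeta^i=\mathbb E(1-\zeta)^{-4}=\frac{(m+4)(m+6)}{m^2-1}.$$
Consequently,
$$\frac q{6\omega^2}\,\mathbb EG'''(\zeta)<-0.169+1.76\,\frac{10m+25}{m^2-1},$$
which is negative for $m\ge110$. ∎

### A.3 Instability of Training

In the setting of Theorem 3, let $x_0,\dots,x_{T-1}$ be the samples and let $x_T$ be an independent test point. Put $b_s=-\eta(f_s(x_s)-y(x_s))$. Let $I_{j,s}$ indicate that neuron $j$ wins on $x_s$ at step $s$. Writing $w_j$ for the rows of $W_1$, the updates are
$$w_j^{(s+1)}=w_j^{(s)}+\frac{b_s\,a_j^{(s)}I_{j,s}}{\sqrt{ql}}\,x_s,\qquad a^{(s+1)}=a^{(s)}+\kappa b_s\,z_1^{(s)}(x_s).$$
Weights without a superscript are initial values.

**Lemma 7 (The jumps contribute at leading order).** *For each $s\le T$, as $l\to\infty$,*
$$f_s(x_s)=f_0(x_s)+\sum_{i<s}b_i\,\Theta(\langle x_i,x_s\rangle)+o_P(1).$$

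*Proof.* Condition on the inputs, which are almost surely pairwise non-parallel. Put $u_{j,i}=\langle w_j,x_i\rangle$. We prove the lemma by induction on $s$, together with the claims that $b_s=O_P(1)$ and that, for some $R_s=O_P(1)$,
$$I_{j,s}=\mathbf 1(u_{j,s}>t)\quad\text{whenever}\quad|u_{j,s}-t|>R_s/\sqrt l .\tag{5}$$

Assume these statements before step $s$. Since $\max_j\|w_j\|=O_P(\sqrt{\log l})$, the updates give, for $i\le s$,
$$\max_j|a_j^{(i)}-a_j|=o_P(1),\qquad\max_j\|w_j^{(i)}-w_j\|=O_P(l^{-1/2}).$$
Write $\rho_i=\langle x_i,x_s\rangle$, $u_j=u_{j,s}$ and $u_j'=\langle w_j^{(s)},x_s\rangle$. Uniformly in $j$,
$$u_j'=u_j+\frac{a_jv_j+o_P(1)}{\sqrt l},\qquad v_j=q^{-1/2}\sum_{i<s}b_i\rho_iI_{j,i}.$$
The $k$-th largest of the $u_j$ is a sample quantile, so it equals $t+\theta/\sqrt l$ with $\theta=O_P(1)$. The $k$-th largest of the $u_j'$ therefore equals $t+\theta'/\sqrt l$ with $\theta'=O_P(1)$. This proves (5) at step $s$.

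Let $I_j$ mark the initial winners on $x_s$. Then
$$f_s(x_s)-f_0(x_s)=\langle a^{(s)}-a,z_1^{(s)}(x_s)\rangle+\sum_j\frac{a_jI_{j,s}(u_j'-u_j)}{\sqrt{ql}}+\sum_j\frac{a_j(I_{j,s}-I_j)u_j}{\sqrt{ql}} .$$
By Lemma 3, the first term is $\kappa\sum_ib_i\Sigma(\rho_i)+o_P(1)$. By (5) and the law of large numbers, the second is
$$q^{-1}\sum_ib_i\rho_i\Pr[u_{1,i}>t,\ u_{1,s}>t]+o_P(1).$$

The third term comes from the jumps. It involves only neurons with $|u_j-t|=O_P(l^{-1/2})$. There are $O_P(\sqrt l)$ of these, so we may replace $u_j$ by $t$. Each pair $(u_{j,i},u_j)$ with $i<s$ has a bounded density. Hence only $O_P(1)$ of these neurons also lie in an exceptional window (5) of an earlier step, and their contribution is negligible. For all the others, $v_j=v(e_j)$, where
$$e_j=\big(\mathbf 1(u_{j,i}>t)\big)_{i<s},\qquad v(e)=q^{-1/2}\sum_{i<s}b_i\rho_i\,e(i).$$

Group the neurons by the value $(\sigma,e)$ of $(a_j,e_j)$, and put $\pi_e=\Pr[e_j=e\mid u_j=t]$. The number of neurons in this group with $\sqrt l(u_j-t)$ in an interval $E$ is
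$$\sqrt l\,\big(\tfrac12\omega\pi_e|E|+o_P(1)\big).$$
For fixed $E$, this follows from Chebyshev's inequality. By monotonicity it holds uniformly over subintervals of any bounded interval, so it also applies to random endpoints of size $O_P(1)$.

On the scale $\sqrt l(u_j-t)$, the cutoff for winning in the group moves from $\theta$ to $\theta'-\sigma v(e)+o_P(1)$. The sum of $I_{j,s}-I_j$ over the group is thus
$$\sqrt l\,\Big(\tfrac12\omega\pi_e\big(\theta-\theta'+\sigma v(e)\big)+o_P(1)\Big).$$
When we multiply by $\sigma$ and sum over groups, the threshold shift $\theta-\theta'$ cancels. The third term is therefore
$$\frac{t\omega}{\sqrt q}\sum_e\pi_ev(e)+o_P(1)=\frac{t\omega}q\sum_ib_i\rho_i\Pr[u_{1,i}>t\mid u_{1,s}=t]+o_P(1).$$
Adding the three terms proves the formula. Since $f_0(x_s)=O_P(1)$, we also obtain $b_s=O_P(1)$. ∎

**Proof of Theorem 3.** Define $r_0=f_0-y$ and
$$r_{s+1}(x)=r_s(x)-\eta\,\Theta(\langle x,x_s\rangle)\,r_s(x_s).$$
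By Lemma 7 and induction, $(f_T-y)(x_T)-r_T(x_T)\to0$ in probability.

The variable $r_T(x_T)$ is a linear combination of $r_0(x_0),\dots,r_0(x_T)$ with bounded coefficients. These have bounded fourth moments, because $\mathbb Ef_0(x)^4\le3\,\mathbb E\|z_1(x)\|^4\le C$. So $r_T(x_T)^2$ is uniformly integrable, and truncation gives
$$\liminf_l\mathbb E\|f_T-y\|_{L^2}^2\ge\liminf_l\mathbb E\|r_T\|_{L^2}^2 .$$

Let $Y$ be a spherical harmonic of degree $n$ with unit $L^2$ norm. The samples are fresh, so the conditional mean of $\langle r_T,Y\rangle$ given the initialization is $(1-\eta\lambda)^T\langle r_0,Y\rangle$. By Jensen's inequality,
$$\mathbb E\|r_T\|_{L^2}^2\ge(1+\eta|\lambda|)^{2T}\,\mathbb E\langle r_0,Y\rangle^2 .$$
Averaging over the signs $a_j$ gives
$$\mathbb E\langle r_0,Y\rangle^2=\langle y,Y\rangle^2+\mathbb E\Big\|\int Y(x)z_1(x)\,d\mu(x)\Big\|^2 .$$
By Lemma 3, the squared norm tends to $\lambda_{n,m}(\Sigma)$ in probability. Fatou's lemma now gives the stated bound.

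Finally, $\Theta[n]=G[n-1]+\kappa\Sigma[n]$. By Lemma 4, this is negative for infinitely many $n$. When $\kappa=0$ it equals $nS[n]$, which is negative for every reversed $n$. In either case, Lemma 6 gives $\lambda_{n,m}(\Theta)<0$ for all large $m$. ∎

### A.4 The Direction of the Attack

**Proof of Theorem 4.** The polynomial $Y=x_1\cdots x_n$ is harmonic of degree $n$. Hence $\bar f=\theta Y$ and $F=M\theta Y$, where
$$\theta=1-\big(1-\eta\lambda_{n,m}(\Sigma_L)\big)^T>0 .$$
On the sphere, $\nabla_{\mathbb S}Y=\nabla Y-nYx$, and $x_i\partial_iY=Y$ for $i\le n$. The limit $\bar g$ of the gradient in Theorem 1 thus satisfies
$$x_i\,\bar g_i(x)=\theta\,Y(x)\big(M+(1+n|M|)x_i^2\big)\qquad(i\le n).$$
On $\mathcal C\cap\mathbb S$, the last factor is at most $M/2<0$.

Let $\mathcal R$ be any fixed compact subset of $\mathcal C\cap\{Y\ne0\}$. By uniform convergence and homogeneity, with high probability all $x\in\mathcal R$ and $i\le n$ satisfy
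$$\operatorname{sign}f_T(x)=\operatorname{sign}Y(x),\qquad\operatorname{sign}\big(x_i\,g_T(x)_i\big)=-\operatorname{sign}Y(x).\tag{6}$$

For part 1, put $\sigma_i=\operatorname{sign}x_i^\star$ and $d=\min_{i\le n}\min(|x_i^\star|,|x_i^0|)>0$. Apply (6) to
$$\mathcal R=\{x\in\mathcal B:\ \sigma_ix_i\ge d\text{ for }i\le n\}.$$
Suppose that $x^0,\dots,x^j\in\mathcal R$. At each of these points, the $i$-th coordinate of $-y^\star g_T$ has sign $\sigma_i$. So the next step does not decrease any $\sigma_ix_i$ before projection. Projection onto either type of ball replaces each coordinate by a value between itself and $x_i^\star$. Hence $x^{j+1}\in\mathcal R$. The attack stays in $\mathcal R$ forever, and by (6) the prediction there is $y^\star$.

For part 2, let $j^*=\lceil d_1/\alpha\rceil$. Apply (6) to the union of the sets
$$\mathcal R_j=\{x\in\mathcal B:\ x_i=x_i^\star-j\alpha\sigma_i\text{ for }i\le n\},\qquad0\le j\le j^*.$$
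These sets are compact, and the conditions on $\alpha$ ensure that they avoid $\{Y=0\}$. For $j<j^*$ and $x\in\mathcal R_j$, the $i$-th coordinate of $y^\star g_T(x)$ has sign $-\sigma_i$. Since $j^*\alpha<\epsilon$, the first $n$ coordinates are never clipped. The backward iteration therefore maps $\mathcal R_j$ into $\mathcal R_{j+1}$.

Finally, $d_1<j^*\alpha<d_2$, so on $\mathcal R_{j^*}$ exactly one of the first $n$ coordinates has changed sign. By (6), the prediction there is $-y^\star$. ∎
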